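\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\elec}{\ensuremath{\mathcal{E}}}
\newcommand{\near}{\operatorname{near}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\prob}[3]{\begin{description}
 \item[Name:] #1 \item[Given:] #2 \item[Question:] #3
\end{description}}

\begin{document}
\sloppy

\title{Changing a Few Voting Locations:\\
A Square-Root Algorithm for Control in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An election chair usually inherits a map of polling places and changes only part
of it. We study polling place control, in the model of Fitzsimmons and Lev, by a
chair who may open or close at most $c$ places. With $N$ voters and possible
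places, trying every set of changes takes time $N^{O(c)}$. We show that in the
Euclidean plane time $N^{O(\sqrt c)}$ suffices, for arbitrary distance-bounds,
any number of existing places, and any anonymous polynomial-time election system
with a fixed number of candidates. Under the Exponential Time Hypothesis (ETH),
this exponent is optimal up to a constant factor. The proof rests on a separator
theorem for Voronoi diagrams in which the size of the separator depends only on
the number of changed places. When places can only be closed, we also give a
randomized algorithm for the same election systems that runs in time
$2^{O(c\log c)}N^{O(1)}$, in the plane and on road networks that exclude a fixed
minor. Under ETH, neither result extends to three dimensions or to constructive
control with an unbounded number of candidates.
\end{abstract}

\section{Introduction}

Most polling places stay where they are from one election to the next. A chair
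who replaced all of them would attract attention, and so a realistic attempt to
influence turnout makes a limited number of changes to a large existing system.
The changes are of two kinds:
\begin{enumerate}
\item A new place is opened. This brings in the voters who live near enough to it
and previously had nowhere to vote.
\item An existing place is closed. This removes a voter only if every other place
within her reach is closed too, so the effect of one closure depends on the others.
\end{enumerate}

\citet{FL20} modeled such control by giving each voter a location and a bound on
how far she will travel. They proved that in the plane the chair's problem is
NP-complete, even for two candidates. Their reduction, however, has the chair
decide about every place on the map. How much protection is left when she makes
only $c$ changes?

Planar problems can often be solved in time exponential in the square root of
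the solution size. The standard argument cuts the Voronoi diagram of the solution
along a short curve. It does not apply here, because the solution is the entire
set of open places, which may be far larger than $c$. Nor can we confine
attention to the part of the diagram that changes. When a single place closes,
its cell may be divided among arbitrarily many neighbors. With arbitrary
distance-bounds, each of the resulting adjacencies may matter to some voter.

We get around this by cutting along curves that may cross very many Voronoi
cells, provided that they do so where the nearest open place has not changed.
There the algorithm can read off the crossed cells from the existing map, and
has nothing to guess. The main work is to show that a balanced cut of this kind
needs only $O(\sqrt c)$ straight segments.

For a fixed number of candidates, this gives an \textbf{exact algorithm for
control in the plane that runs in time $N^{O(\sqrt c)}$}, and we show that
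\textbf{the exponent is optimal under ETH}. The algorithm also maximizes the
expected margin when turnout is probabilistic, a model that Fitzsimmons and Lev
proposed for future study. We then show that \textbf{control by closures alone is
fixed-parameter tractable}, by a randomized algorithm that works in the plane and
on minor-free road networks. Finally, we show that under ETH \textbf{exhaustive
search is essentially optimal in three dimensions}, and likewise for constructive
control with many candidates.

\section{Related Work}

Constructive control was first studied computationally by \citet{BTT92}, and
destructive control by \citet{HHR07}. Opening a polling place adds a bundle of
voters, and \citet{BCFNT15} studied the parameterized complexity of control with
other kinds of bundles. \citet{EFPS20} studied the fine-grained complexity of
gerrymandering, where the chair's choice determines the district in which a vote
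is counted. In our problem it determines whether the vote is cast.

The closest algorithmic work is that of \citet{MP22}, who solve a broad class of
planar problems about selecting $k$ facilities in time $N^{O(\sqrt k)}$. Following
an idea that originates with \citet{AW13}, they guess a balanced separator of the
unknown solution, in their case of its Voronoi diagram. \citet{CMRR18} use this
approach for clustering in the plane. We take the same guess-and-recurse strategy
from these papers. Their separators have size equal to the square root of the
number of \emph{selected} facilities. This is enough if the chair only opens
places, since the voters who already vote can then be set aside. It is not enough
once she closes places, and for that case we know of no earlier bound better than
$N^{O(c)}$. Our new ingredient is a separator whose size is the square root of the
number of \emph{changed} facilities (Lemma~\ref{lem:fence}).

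Searching among the solutions near a given one is the subject of parameterized
local search, which is tractable for many problems on planar graphs
\citep{FFLRSV12}. The graph that joins voters to the places they can reach is in
general dense and far from planar. Our algorithm for closures combines familiar
tools: the sampling argument of \citet{CS89}, the trade-off between small
separators and large distances of \citet{PRS94}, and the construction of minors
from random paths used by \citet{Lee17} and \citet{KL24}. Our lower bounds are
short reductions from known hard problems. The one in three dimensions uses the
moment curve, as do those of \citet{CMRR18}.

\section{Preliminaries}

We use the geographic elections of \citet{FL20}. There is a set $C$ of candidates,
a collection $V$ of voters, and a finite set $L$ of possible polling places in a
metric space. Each voter $v$ has a preference order, a location $x_v$, and a
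distance-bound $d_v\ge 0$. She \emph{reaches} the places in
\[ R_v=\{s\in L : d(x_v,s)\le d_v\}. \]
A \emph{plan} is a set $P\subseteq L$ of open places, and $v$ votes under $P$ if
$R_v\cap P\neq\emptyset$. Tied candidates all count as winners.

Let $N=|V|+|L|$. We write $d(x,A)$ for the distance from $x$ to a set $A$, with
$d(x,\emptyset)=\infty$. All input numbers are rational, and running times omit a
factor polynomial in their length. ETH is the hypothesis that 3-SAT with $n$
variables cannot be solved in time $2^{o(n)}$.

\subsection{Electoral Control}

The chair starts from an existing plan $S$. The \emph{changes} made by a plan $P$
are the places in the symmetric difference $S\sd P$.

\prob{\elec-Constructive Control by Changing Polling Places}
{Candidates $C$, voters $V$ and places $L$ as above, an existing plan
$S\subseteq L$, a candidate $p\in C$, and integers $k\ge0$ and $c\ge1$.}
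{Is there a plan $P$ with $|P|\ge k$ and $|S\sd P|\le c$ under which $p$ is an
\elec-winner?}

The destructive version asks that $p$ not be a winner. We call the special case
$S=L$ \emph{Control by Closing Polling Places}. This is exactly the Polling Place
Control problem of Fitzsimmons and Lev, with $c=|L|-k$.

Our algorithms compute more than a yes or no answer. Suppose that the voters are
divided into $g$ groups, for example by party. The \emph{outcome} of a plan $P$
consists of $|P|$, $|S\sd P|$, and the number of voters in each group who vote.
There are $N^{O(g)}$ possible outcomes. We list the achievable ones, each with a
plan that achieves it.

\section{The Two-Party System}

For two parties it is enough to take $g=2$. We prove the results for general $g$,
which takes no extra work and will be used in Section~\ref{sec:multi}.

\begin{theorem}\label{thm:main}
In the Euclidean plane, with arbitrary distance-bounds, the outcomes of all plans
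with at most $c$ changes can be listed deterministically in time
$N^{O(\sqrt c+g)}$. In particular, Constructive and Destructive Control by
Changing Polling Places for two-candidate plurality elections in the plane can be
solved in time $N^{O(\sqrt c)}$.
\end{theorem}

\begin{proof}
We may assume that no two different pairs of places have the same perpendicular
bisector. To arrange this, choose a rational $\eta>0$ of polynomial length such
that $|x_v-s|>d_v+2\eta$ whenever $s\notin R_v$. Increase every bound by $\eta$,
and move the places one at a time, each by less than $\eta$. This preserves every
$R_v$. Each place only has to avoid polynomially many points, namely the earlier
places and their mirror images in the earlier bisectors.

Fix a square $B$ that contains all voters and places in its interior. Let $\Pi_0$
consist of $L$ and the corners of $B$. Obtain $\Pi_{i+1}$ from $\Pi_i$ by adding
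all intersection points of two distinct lines, each of which either passes through
two points of $\Pi_i$ or is the bisector of two places. The set $\Pi_4$ has
polynomial size and is computable in polynomial time.

For a segment $\sigma$, let $\near(\sigma)$ be the set of places $s\in S$ such
that $s$ is the unique nearest place of $S$ to some point of $\sigma$. This set
may be large, but it depends only on $\sigma$ and the existing plan, and it is
computable in polynomial time.

A \emph{fence} of size $q$ is a pair $(\Sigma,W)$. Here $\Sigma$ is a set of at
most $q$ segments with endpoints in $\Pi_4$, and $W$ is the union of at most $2q$
single places and of the sets $\near(\sigma)$ for some of the $\sigma\in\Sigma$.
The fences of size $q$ can be enumerated in time $N^{O(q)}$.

\begin{lemma}\label{lem:fence}
Let $P$ be a nonempty plan, let $Z=S\sd P$, and suppose $|Z|\ge2$. There is a
fence $(\Sigma,W)$ of size $O(\sqrt{|Z|})$ such that
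\begin{enumerate}
\item[(a)] $W\subseteq P$, and $d(x,W)=d(x,P)$ for every $x\in\bigcup\Sigma$; and
\item[(b)] every connected component of $\operatorname{int}(B)\setminus\bigcup\Sigma$
contains at most $2|Z|/3$ places of $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U=S\cap P$ be the set of places that stay open, and define the closed set
\[ F=\{x\in B: d(x,U)\le d(x,Z)\}. \]
Then $U\subseteq F$ and $Z\cap F=\emptyset$. Since both $S$ and $P$ lie between
$U$ and $U\cup Z$,
\begin{equation}\label{eq:free}
d(x,P)=d(x,U)=d(x,S)\qquad\text{for all }x\in F.
\end{equation}
Call a segment \emph{free} if it lies in $F$, and \emph{plain} if it lies in a
single closed cell of the Voronoi diagram of $P$. We will build $\Sigma$ from
segments of these two kinds.

\medskip\noindent\emph{Step 1: Roots.}
The Voronoi diagram of $Z$ divides $B$ into convex polygons $Q_z$, $z\in Z$. Call
the union of their boundaries the \emph{skeleton}. It has $O(|Z|)$ vertices and
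edges. If $e$ is a skeleton edge on the boundary of $Q_z$, then
\[ e\setminus F=\{x\in e: |x-z|<|x-u|\text{ for all }u\in U\}, \]
which is convex. Hence every component of $e\cap F$ contains an endpoint of $e$.
Designate one such endpoint for each component.

The \emph{roots} are the places in $Z$ and the skeleton vertices in $F$. There
are $O(|Z|)$ roots.

\medskip\noindent\emph{Step 2: Escape paths.}
The \emph{escape path} of a point of $B$ is obtained by applying the following
rules until a root is reached.
\begin{enumerate}
\item From a point outside $F$, move straight toward a nearest place $a$ of $P$,
with ties broken by a fixed order. Stop on reaching $F$ or a root. This happens at
$a$ at the latest, because $a\in U\cup Z$. The segment traversed is plain.
\item From a point of $F$ in the interior of $Q_z$, move straight away from $z$
until the skeleton is reached. The distance to $Z$ grows at unit speed, and the
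distance to $U$ grows at most that fast. So the segment traversed is free.
\item From a point of $F$ in the interior of a skeleton edge $e$, move along $e$
to the designated endpoint of its component of $e\cap F$. The segment traversed is
free and ends at a root.
\end{enumerate}
Thus an escape path consists of at most three segments, each plain or free.

If $y$ lies on the escape path of $x$, then the escape path of $y$ is the rest of
that path. This is immediate for rules 2 and 3. For rule 1 it holds because $a$ is
the \emph{unique} nearest place of $P$ as soon as we have moved toward it.
Consequently, two escape paths that meet coincide from then on. The union of
finitely many escape paths is therefore a forest with one root in each tree.

If an escape path starts in $\Pi_1$, then its segments have endpoints in $\Pi_3$.
Indeed, all roots lie in $\Pi_1$. If rule 1 stops at a point $y$ that is not a
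root, then $|y-a|=d(y,U)=d(y,Z)$ and $a\in U$. So $y$ lies on the bisector of $a$
and a place of $Z$. This bisector does not contain $a$, and hence $y\in\Pi_2$.
Similarly, rule 2 follows a line through $z$ and a point of $\Pi_2$, and stops on a
bisector or side of $B$ that does not contain $z$.

\medskip\noindent\emph{Step 3: A subdivision with $O(|Z|)$ faces.}
Take the subdivision of $B$ by the Voronoi diagram of $P$. Add the roots and the
escape paths of all vertices of this subdivision, and put a vertex at every bend
and intersection. Every vertex lies in $\Pi_4$, and every vertex is a root or lies
on one of the added paths. So these paths and the roots form a spanning forest.

Extend the drawing to a straight-line triangulation of $B$ with the same vertices.
Every edge is plain, since it does not cross the Voronoi diagram of $P$. Now add a
vertex $\infty$ outside $B$, and join it to all vertices on the boundary of $B$ by
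curves outside $B$. We regard $\infty$ as one more root, forming a tree by itself.
All faces are now triangles. Let $t$ be the number of roots, so that
$3\le t=O(|Z|)$.

The \emph{link} of an edge outside the forest consists of that edge and the forest
paths from its two ends to their roots. Within $B$, a link consists of at most
seven plain or free segments, with endpoints in $\Pi_4$.

Contract every tree to a point. This gives a connected plane multigraph on $t$
vertices in which each face has length at most three. While some face has length
at most two, delete one of its edges. That edge has a different face on its other
side, since otherwise the entire graph would be a single edge. So the graph stays
connected, and the merged face has length at most $2+3-2=3$. When the process
stops, every face has length three, and Euler's formula shows that there are $2t-4$
faces.

Let $H$ be the union of the links of the surviving edges, in the original drawing.
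It contains every root, and contracting its trees gives the multigraph just
obtained. So $H$ is connected and has $2t-4$ faces. The boundary of each face lies
in the union of at most three links. To see this, note that a leaf of a tree of $H$
is either the root or an end of a surviving edge. Between two consecutive surviving
edges, the boundary walk therefore follows the tree path joining them, possibly
with a detour to the root. All of this lies in the links of those two edges.

\medskip\noindent\emph{Step 4: Separating.}
Every place of $Z$ is a vertex of $H$. Assign it to one incident face, and give each
face a weight equal to the number of places assigned to it. Apply the separator
theorem of \citet{LT79} to the dual graph of $H$. It gives a set of $O(\sqrt t)$
faces whose removal leaves dual components of weight at most $2|Z|/3$. Let $\Sigma$
consist of the segments of the links that bound the removed faces. Then
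$|\Sigma|=O(\sqrt{|Z|})$.

Let $K$ be a component of $\operatorname{int}(B)\setminus\bigcup\Sigma$. It avoids
the boundary of every removed face. If it lies inside a removed face, it contains
no place of $Z$. Otherwise it avoids the closures of all removed faces. Then the
faces around any point of $K$ belong to a single remaining dual component. This
component is locally constant on $K$, and hence constant. Every place of $Z\cap K$
contributes to its weight, which proves (b).

\medskip\noindent\emph{Step 5: Choosing $W$.}
For each plain segment of $\Sigma$, put into $W$ a place of $P$ whose cell contains
it. For each free segment $\sigma$, put $\near(\sigma)$ into $W$. If a free segment
lies on the bisector of two places $a,b$, also put $\{a,b\}\cap P$ into $W$. By our
initial assumption there is at most one such pair for each segment.

By \eqref{eq:free}, at every point of a free segment $\sigma$ some nearest place of
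$S$ belongs to $U$. So $\near(\sigma)\subseteq U$, and $W\subseteq P$. At all but
finitely many points of $\sigma$, the nearest places of $S$ are either a single
place or the pair $a,b$. In both cases $W$ contains one of them, and so
$d(x,W)=d(x,S)=d(x,P)$. By continuity this holds on all of $\sigma$. On plain
segments the equality $d(x,W)=d(x,P)$ is immediate. This proves (a).
\end{proof}

With Lemma~\ref{lem:fence} in hand, we describe the algorithm. If $c\le2$, it tries
all plans with at most $c$ changes. Otherwise it tries the empty plan and all plans
with at most one change. It then does the following for every fence $(\Sigma,W)$ of
the size $O(\sqrt c)$ supplied by the lemma.
\begin{enumerate}
\item Open the places in $W$. Remove them and all voters who reach them, and record
that these voters vote.
\item For every remaining voter $v$ and every $s\in R_v$ such that the segment
$x_vs$ meets $\bigcup\Sigma$, close $s$ and remove it.
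\item Form the bipartite graph that joins each remaining voter to the remaining
places she reaches. Solve each connected component recursively, with the
restriction of $S$ as the existing plan and with $\lfloor 2c/3\rfloor$ changes.
\item Compute all sums consisting of the contribution of steps 1 and 2 and one
outcome from each component, by adding the components one at a time.
\end{enumerate}
Finally, it discards the outcomes with more than $c$ changes.

Every reported outcome is achieved by a plan, whichever fence produced it. This is
because the participation of a voter who remains after step 1 depends only on the
places in her component.

Conversely, let $P$ be a nonempty plan with between two and $c$ changes, and
consider its fence from Lemma~\ref{lem:fence}. Step 1 agrees with $P$. Suppose that
step 2 closes a place $s\in P$, because $x_vs$ meets $\bigcup\Sigma$ at a point $y$.
By (a), some $w\in W$ satisfies $|y-w|\le|y-s|$. Then
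\[ |x_v-w|\le |x_v-y|+|y-s|=|x_v-s|\le d_v, \]
so $v$ was removed in step 1, a contradiction. Hence step 2 also agrees with $P$.

Draw the graph of step 3 with straight edges. No edge meets $\bigcup\Sigma$. By (b),
each component that has an edge contains at most $2c/3$ changes of $P$, and any
other component contains at most one. By induction, the recursive calls report the
outcomes of the restrictions of $P$. Step 4 then reports the outcome of $P$.

The running time satisfies
\[ T(c)\le N^{O(\sqrt c)}\bigl(N\cdot T(\lfloor 2c/3\rfloor)+N^{O(g)}\bigr). \]
Since $\sum_{i\ge0}\sqrt{(2/3)^i c}=O(\sqrt c)$, we get $T(c)=N^{O(\sqrt c+g)}$.
\end{proof}

The algorithm is not tied to sharp distance-bounds.

\begin{corollary}\label{cor:prob}
In the Euclidean plane, suppose that each voter $v$ has an arbitrary function
$\varphi_v$, given by its rational values at $\infty$ and at her distances to the
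places. In time $N^{O(\sqrt c)}$ we can maximize $\sum_v\varphi_v(d(x_v,P))$ over
the plans $P$ with at most $c$ changes and any prescribed size.
\end{corollary}

\begin{proof}
Let $r_1<\dots<r_q$ be the distances from $v$ to the places, and let
$r_{q+1}=\infty$. Replace $v$ by $q$ voters at $x_v$. The $i$th reaches exactly the
places within distance $r_i$, and has weight $\varphi_v(r_i)-\varphi_v(r_{i+1})$.
The total weight of those who vote is $\varphi_v(d(x_v,P))-\varphi_v(\infty)$. Run
the algorithm above, but for each pair $(|P|,|S\sd P|)$ keep only a plan of maximum
weight. Weights add over components, so the same proof applies.
\end{proof}

Taking $\varphi_v$ to be the probability that $v$ votes, with a sign for her party,
maximizes the expected margin under probabilistic turnout. Taking $\varphi_v(r)=-r$
or $-r^2$ finds the best exchange of at most $c$ centers for discrete $k$-median or
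$k$-means in the plane, however large $k$ is.

We next show that the square root is the right answer, and that it depends on being
in the plane.

\begin{theorem}\label{thm:lower}
Assume ETH, and let $f$ be any computable function. For two-candidate plurality
elections, there is no algorithm for
\begin{enumerate}
\item Constructive Control by Changing Polling Places in $\mathbb R^2$ with running
time $f(c)N^{o(\sqrt c)}$;
\item Constructive Control by Closing Polling Places in $\mathbb R^2$ with running
time $2^{o(\sqrt c)}N^{O(1)}$;
\item Constructive Control by Closing Polling Places in $\mathbb R^3$ with running
time $f(c)N^{o(c)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the candidates be $p$ and $r$. Call a voter \emph{mobile} if she reaches every
place.

(1) Suppose that we are given $n$ points and a set of unit disks. Under ETH, one
cannot decide in time $f(c)N^{o(\sqrt c)}$ whether $c$ of the disks cover the points
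\citep[see][]{MP22}. Let $L$ be the set of disk centers, $S=\emptyset$, and $k=1$.
Put a voter for $p$ with bound $1$ at each point, and add $n$ mobile voters for $r$.
Then $p$ wins exactly when the open places cover all the points.

(2) Under ETH, one cannot decide in time $2^{o(\sqrt n)}$ whether a unit disk graph,
given by $n$ points that are adjacent when within distance $1$, has a dominating set
of size at most $q$ \citep{BBKMZ20}. At each point put a place, two voters for $p$
with bound $1$, and one voter for $r$ with bound $0$. Add $2n-q$ mobile voters for
$r$, and let $k=1$ and $c=n-1$. If a nonempty plan $P$ leaves $u$ points undominated,
then $p$'s margin is $q-|P|-2u$. This is nonnegative for a dominating set of size at
most $q$. Conversely, if it is nonnegative, then adding the $u$ points to $P$ gives
such a set.

(3) Under ETH, one cannot decide in time $f(c)m^{o(c)}$ whether a graph
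$(\{1,\dots,m\},E)$ has a clique of size $c$ \citep{CHKX06}. We may assume that $c<m$
and $|E|\ge\binom c2$. Put a place at $s_t=(t,t^2,t^3)$ for $t=1,\dots,m$. For an edge
$\{i,j\}$, define
\[ A(t)=(t-i)^2(t-j)^2\bigl((t+i+j)^2+2(i+j)^2-2ij+1\bigr). \]
Expanding shows that $A(t)$ is $t^6+t^4$ plus a polynomial of degree at most three.
Hence $A(t)=|s_t-x|^2-\rho$ for some rational point $x$ and rational number $\rho$.
Moreover, $A(i)=A(j)=0$, and $A(t)\ge1$ at all other integers. Put a voter for $r$ at
$x$, with a rational bound $d$ satisfying $\rho\le d^2<\rho+1$. She reaches exactly
$s_i$ and $s_j$.

Add $|E|-\binom c2$ mobile voters for $p$, and let $k=m-c$. Then $p$ wins exactly
when the closed places span at least $\binom c2$ edges, that is, when they form a
clique of size $c$.
\end{proof}

\subsection{A Natural Restriction: Closing Places Only}

Part 1 of Theorem~\ref{thm:lower} uses the chair's ability to open places. Without
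that ability, $c$ can be taken out of the exponent of $N$. This holds in the plane
and also on road networks. A \emph{road network} is a graph with positive edge
lengths and the shortest-path metric, with the voters and places at vertices.

\begin{theorem}\label{thm:fpt}
Fix $h$. Suppose that $S=L$, and that the metric is the Euclidean plane or a road
network with no $K_h$ minor. There is a randomized algorithm with running time
$2^{O(c\log c)}N^{O(g)}$ that lists only outcomes of plans with at most $c$ closures,
and lists each such outcome with probability at least $1/2$.
\end{theorem}

\begin{proof}
The algorithm uses only the sets $R_v$. In the plane, the same sets arise from the
planar network formed by drawing all segments between voters and places. So it
suffices to treat networks. Constants below may depend on $h$, and we assume
$h\ge3$ and $c\ge2$.

A voter who reaches more than $c$ places always votes, and a voter who reaches none
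never does. Set these voters aside. Let $G$ be the graph on $L$ in which two places
are adjacent if a remaining voter reaches both.

First, every $L'\subseteq L$ spans $O(c|L'|)$ edges of $G$. To see this, sample each
place of $L'$ independently with probability $1/c$. Assign each vertex of the network
to its nearest sampled place, breaking ties by a fixed order. The resulting cells
are connected. Contracting them gives a $K_h$-minor-free graph, which has
$O(|L'|/c)$ edges in expectation. Now let $v$ reach two places $s,s'\in L'$. With
probability at least $1/(ec^2)$, these are exactly the sampled places in $R_v$. In
that event, the shortest paths from $x_v$ to $s$ and $s'$ lie in the union of their
two cells, so the cells are adjacent. The bound follows. In particular, the edges of
$G$ can be oriented so that every out-degree is $O(c)$.

\begin{lemma}\label{lem:spread}
There is a constant $\gamma>0$ with the following property. Given a set $L'$ of $n$
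places and an integer $\ell\ge1$, we can find in polynomial time a set
$Y\subseteq L'$ of size $O(c\ell^2)$ such that at most $(1-\gamma)n^2$ ordered pairs
of distinct places are within distance $\ell$ in $G[L'\setminus Y]$.
\end{lemma}

\begin{proof}
Let $\tau=\kappa/(c\ell)$ for a small constant $\kappa>0$. If $\tau n^2<1$, take
$Y=L'$. Otherwise start with $Y=\emptyset$, and go through the ordered pairs of
distinct places. For each pair, choose a path with at most $\ell$ edges in the
current $G[L'\setminus Y]$, if there is one. Whenever a place lies on at least
$\tau n^2$ chosen paths, add it to $Y$. At the end, $|Y|\le(\ell+1)/\tau$. Every pair
that is still within distance $\ell$ received a path. Suppose for a contradiction
that more than $(1-\gamma)n^2$ pairs received one.

Say that two paths \emph{touch} if they share a place or are joined by an edge of
$G$. Let $f_s$ be the number of chosen paths through $s$, divided by $n^2$. Then
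$f_s\le2\tau$ and $\sum_s f_s\le\ell+1$. The probability that two independent uniform
pairs have paths that touch is at most
\[ \sum_s f_s^2+2\sum_{\{s,s'\}\in E(G[L'])}f_sf_{s'}=O(c\tau\ell)=O(\kappa), \]
where we used the orientation of $G$.

Subdivide every edge of $K_h$ twice, and map the vertices of the resulting graph
independently and uniformly into $L'$. If $\gamma$ and $\kappa$ are small enough,
then a union bound gives a map under which every edge has a chosen path, and the
paths of vertex-disjoint edges do not touch.

Draw each edge $\{s,s'\}$ of $G$ in the network, using shortest paths to $s$ and $s'$
from a voter who reaches both. Paths of $G$ that do not touch have disjoint drawings.
Indeed, suppose that shortest paths from $x_v$ to $s\in R_v$ and from $x_{v'}$ to
$s''\in R_{v'}$ meet at $y$. By symmetry assume $d(y,s'')\le d(y,s)$. Then $v$ reaches
$s''$, so $s$ and $s''$ are equal or adjacent.

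For each original vertex $i$ of $K_h$, let $A_i$ be the union of the drawings of the
paths of its incident edges. The sets $A_i$ are connected and pairwise disjoint. The
drawing for the middle edge between $i$ and $j$ meets $A_i$ and $A_j$. It avoids all
other sets $A_{i'}$ and the drawings for all other middle edges. So the network has
a $K_h$ minor, a contradiction.
\end{proof}

We also use a standard random partition \citep{Bar96,CKR04}. In polynomial time, the
vertices of an $n$-vertex graph can be randomly partitioned so that any two vertices
of a part are within distance $\ell$ in the graph, and each vertex has a neighbor in
another part with probability $O(\log n/\ell)$.

Let $\ell$ be a sufficiently large constant multiple of $c\log^2N$. We build a rooted
tree recursively, starting with $L'=L$. If $|L'|$ is below a suitable constant, store
$L'$ in a leaf. Otherwise store the set $Y$ of Lemma~\ref{lem:spread} at the current
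node, and randomly partition $G[L'\setminus Y]$. \emph{Freeze} each place that has a
neighbor in another part, meaning that it must stay open. Then recurse on the
unfrozen places of each part.

A part of size $q$ satisfies $q(q-1)\le(1-\gamma)|L'|^2$, so the tree has depth
$O(\log N)$. Hence each place is frozen with probability at most $1/(2c)$, and any
fixed set of at most $c$ closures avoids the frozen places with probability at least
$1/2$. Each root-to-leaf path stores at most $w=(c\log N)^{O(1)}$ places.

A voter who reaches a frozen place votes. For any other voter, $R_v$ is a clique of
unfrozen places, so it is stored along a single root-to-leaf path. Count this voter
at the deepest node that stores a place of $R_v$. For each node, and each choice of
at most $c$ closures among the places stored at it and its ancestors, compute the
achievable outcomes of its subtree by adding up those of its children. This lists
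the outcomes of all plans that close at most $c$ places, none of them frozen. It takes
time $w^{O(c)}N^{O(g)}$, and $(\log N)^{O(c)}\le 2^{O(c\log c)}N$.
\end{proof}

\section{Multi-Party System}\label{sec:multi}

Since our algorithms list all outcomes, they depend very little on the election
system. Recall that a system is anonymous if its winners depend only on the number
of votes cast with each preference order.

\begin{corollary}\label{cor:multi}
Consider either constructive or destructive control for an anonymous
polynomial-time election system with a fixed number of candidates, or destructive
control for plurality with any number of candidates. Control by Changing Polling
Places in the plane can be solved in time $N^{O(\sqrt c)}$. Control by Closing Polling
Places, in the plane or on road networks excluding a fixed minor, can be solved with
one-sided error in time $2^{O(c\log c)}N^{O(1)}$.
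\end{corollary}

\begin{proof}
In the first case, group the voters by preference order, so that $g\le|C|!$, and
evaluate the election system on every listed outcome. In the second case, $p$ loses
exactly when some rival gets more votes. For each rival use three groups: the voters
for $p$, the voters for that rival, and the rest. Now apply Theorems~\ref{thm:main}
and~\ref{thm:fpt}.
\end{proof}

For constructive control the bound on the number of candidates is needed, even when
the geography is trivial.

\begin{theorem}
Assume ETH, and let $f$ be any computable function. With an unbounded number of
candidates, Constructive Control by Closing Polling Places for plurality cannot be
solved in time $f(c)N^{o(c)}$, even on the line.
\end{theorem}

\begin{proof}
Under ETH, no algorithm with this running time decides whether $c$ of $m>c$ given
sets $X_1,\dots,X_m$ cover their ground set \citep{CHKX06}. Let the candidates be $p$
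and the elements of the ground set. Put a place at each $i\in\{1,\dots,m\}$, and for
each $b\in X_i$ put a voter for $b$ at $i$ with bound $0$. Add mobile voters so that,
with every place open, $p$ has $m$ votes and every other candidate has $m+1$. Let
$k=m-c$. Then $p$ wins exactly when every rival loses a vote, that is, when the
closed places correspond to a cover.
\end{proof}

\section{Discussion and Future Work}

In the plane, and for a fixed number of candidates, the best exponent for control by
$c$ changes is $\Theta(\sqrt c)$, assuming ETH. The upper bound does not depend on how
many places already exist, how many of them a voter can reach, or how much the
distance-bounds vary. The constant in the exponent is large, so the result should be
read as a classification of the problem and not yet as a practical method.

Two questions remain open. The first concerns closures, for which we have running
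times $N^{O(\sqrt c)}$ and $2^{O(c\log c)}N^{O(1)}$, while our lower bound excludes
only $2^{o(\sqrt c)}N^{O(1)}$. We have not been able to combine the two algorithms
into one with running time $2^{o(c)}N^{O(1)}$. The methods of \citet{Ned20} achieve
such bounds for small patterns in planar graphs, but it is not clear how to make them
handle voters who reach many places.

The second is whether Theorem~\ref{thm:main} holds on planar road networks. Our
proof uses convexity in Step 1, where it ensures that each skeleton edge has at most
two free parts. In a network there can be arbitrarily many, and a different way of
choosing the roots would be needed.

\begin{thebibliography}{99}\small

\bibitem[Adamaszek and Wiese(2013)]{AW13}
A.~Adamaszek and A.~Wiese. Approximation schemes for maximum weight independent set
of rectangles. In \emph{FOCS}, 2013.

\bibitem[Bartal(1996)]{Bar96}
Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic
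applications. In \emph{FOCS}, 1996.

\bibitem[Bartholdi et~al.(1992)]{BTT92}
J.~Bartholdi, C.~Tovey, and M.~Trick. How hard is it to control an election?
\emph{Mathematical and Computer Modelling}, 16(8/9), 1992.

\bibitem[de~Berg et~al.(2020)]{BBKMZ20}
M.~de Berg, H.~Bodlaender, S.~Kisfaludi-Bak, D.~Marx, and T.~van der Zanden.
A framework for exponential-time-hypothesis-tight algorithms and lower bounds in
geometric intersection graphs. \emph{SIAM Journal on Computing}, 49(6), 2020.

\bibitem[Bulteau et~al.(2015)]{BCFNT15}
L.~Bulteau, J.~Chen, P.~Faliszewski, R.~Niedermeier, and N.~Talmon. Combinatorial
voter control in elections. \emph{Theoretical Computer Science}, 589, 2015.

\bibitem[Calinescu et~al.(2004)]{CKR04}
G.~Calinescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the
0-extension problem. \emph{SIAM Journal on Computing}, 34(2), 2004.

\bibitem[Chen et~al.(2006)]{CHKX06}
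J.~Chen, X.~Huang, I.~Kanj, and G.~Xia. Strong computational lower bounds via
parameterized complexity. \emph{Journal of Computer and System Sciences}, 72(8), 2006.

\bibitem[Clarkson and Shor(1989)]{CS89}
K.~Clarkson and P.~Shor. Applications of random sampling in computational geometry,
II. \emph{Discrete \& Computational Geometry}, 4, 1989.

\bibitem[Cohen-Addad et~al.(2018)]{CMRR18}
V.~Cohen-Addad, A.~de Mesmay, E.~Rotenberg, and A.~Roytman. The bane of
low-dimensionality clustering. In \emph{SODA}, 2018.

\bibitem[Eiben et~al.(2020)]{EFPS20}
E.~Eiben, F.~Fomin, F.~Panolan, and K.~Simonov. Manipulating districts to win
elections: Fine-grained complexity. arXiv:2002.07607, 2020.

\bibitem[Fellows et~al.(2012)]{FFLRSV12}
M.~Fellows, F.~Fomin, D.~Lokshtanov, F.~Rosamond, S.~Saurabh, and Y.~Villanger.
Local search: Is brute-force avoidable? \emph{Journal of Computer and System
Sciences}, 78(3), 2012.

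\bibitem[Fitzsimmons and Lev(2020)]{FL20}
Z.~Fitzsimmons and O.~Lev. Selecting voting locations for fun and profit.
arXiv:2003.06879, 2020.

\bibitem[Hemaspaandra et~al.(2007)]{HHR07}
E.~Hemaspaandra, L.~Hemaspaandra, and J.~Rothe. Anyone but him: The complexity of
precluding an alternative. \emph{Artificial Intelligence}, 171(5--6), 2007.

\bibitem[Korhonen and Lokshtanov(2024)]{KL24}
T.~Korhonen and D.~Lokshtanov. Induced-minor-free graphs: Separator theorem,
subexponential algorithms, and improved hardness of recognition. In \emph{SODA}, 2024.
arXiv:2308.04795.

\bibitem[Lee(2017)]{Lee17}
J.~R. Lee. Separators in region intersection graphs. In \emph{ITCS}, 2017.

\bibitem[Lipton and Tarjan(1979)]{LT79}
R.~Lipton and R.~Tarjan. A separator theorem for planar graphs. \emph{SIAM Journal
on Applied Mathematics}, 36(2), 1979.

\bibitem[Marx and Pilipczuk(2022)]{MP22}
D.~Marx and M.~Pilipczuk. Optimal parameterized algorithms for planar facility
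location problems using Voronoi diagrams. \emph{ACM Transactions on Algorithms},
18(2), 2022. arXiv:1504.05476.

\bibitem[Nederlof(2020)]{Ned20}
J.~Nederlof. Detecting and counting small patterns in planar graphs in
subexponential parameterized time. In \emph{STOC}, 2020.

\bibitem[Plotkin et~al.(1994)]{PRS94}
S.~Plotkin, S.~Rao, and W.~Smith. Shallow excluded minors and improved graph
decompositions. In \emph{SODA}, 1994.

\end{thebibliography}
\end{document}
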